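# Optimal Sandwiching of Random Geometric Graphs Between Grids in the Connectivity Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a random geometric graph (RGG) is often studied by enclosing the graph, after relabelling, between two deterministic geometric graphs (DGGs) on a grid, with radii $r_n-\delta$ and $r_n+\delta$. The standard choice of $\delta$ is twice the bottleneck matching distance. We determine the smallest possible $\delta$ over all relabellings, up to constant factors and with high probability. We consider $n=N^d$ uniform nodes on the torus, any fixed dimension $d$ and $\ell_p$-metric, $r_n\to0$, and average degree $a_n=\Omega(\log n)$. The optimal order is $\sqrt{a_n\log(1/r_n)}/n$ for $d=1$, $(\log^{1/2}n+\log^{3/4}a_n)/\sqrt n$ for $d=2$, and $(\log n/n)^{1/d}$ for $d\ge3$. The lower bounds hold for each of the two inclusions separately. Thus the bottleneck bound cannot be improved in order for $d\geq 3$, while in the plane it has the right order only for polynomially large degrees. In every dimension, $\delta=o(r_n)$ is attainable exactly when $a_n/\log n\to\infty$.

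## I. Introduction

Random graphs are standard models for large networks. When links depend on proximity, as in wireless and sensor networks, the usual model is the random geometric graph (RGG) of Gilbert [2]. Its basic theory is developed in [3].

We take a set $\mathcal X_n$ of $n$ independent uniform nodes on the unit torus $\mathbb T^d$. The graph $G(\mathcal X_n,r_n)$ joins two nodes when their toroidal $\ell_p$-distance is at most $r_n$. Its average degree is asymptotic to
$$a_n=\theta nr_n^d,$$
where $\theta$ is the volume of the unit $\ell_p$-ball. The range $a_n=\Omega(\log n)$ is called the *connectivity regime*.

The eigenvalues of an RGG are hard to compute; see [4] for limits in the dense and bounded-degree regimes. Those of the deterministic geometric graph (DGG) $G(\mathcal D_n,r_n)$, whose nodes form a regular grid, are given by a discrete Fourier transform. Rai [5] compares the two graphs to study the random walk matrix. Hamidouche, Cottatellucci and Avrachenkov [1] compare them to study the adjacency matrix.

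The geometric basis of the comparison is the sandwich
$$G(\mathcal D_n,r_n-\delta)\subseteq G(\mathcal X_n,r_n)\subseteq G(\mathcal D_n,r_n+\delta),\tag{1}$$
where inclusion is understood after relabelling. Let $\mathrm M_n$ be the bottleneck matching distance, that is, the least possible maximal displacement of a bijection $\mathcal X_n\to\mathcal D_n$. The triangle inequality gives (1) with $\delta=2\mathrm M_n$, as in Goel, Rai and Krishnamachari [6]. This is why [1, Lemma 4] assumes $\mathrm M_n=o(r_n)$. By the matching theorems in [6]–[8], that assumption corresponds to $a_n\gg\sqrt n$ for $d=1$, to $a_n\gg\log^{3/2}n$ for $d=2$, and to $a_n\gg\log n$ for $d\ge3$.

For particular functionals, the extra logarithmic factor in the plane is known to be avoidable. This was shown for Cheeger cuts in [11], and by means of an intermediate density for variational problems and low Laplacian eigenvalues in [12], [13]. These works do not construct graph inclusions. Dymond [14] bounds the Lipschitz constant of bijections from random sets onto a grid, and Benjamini, Braverman, Tzalik and Zakharov [15] study minimum-distortion matchings of random point sets. Those quantities are multiplicative, whereas (1) concerns an additive error at one prescribed distance.

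In this work we determine how far (1) can be improved. A lower bound on $\mathrm M_n$ does not answer this question, because a relabelling may move every node a long way and still preserve adjacency. Comparing extreme degrees gives a lower bound on $\delta$, but it is generally too small when $d\ge2$.

Our main tool is a rigidity lemma. It shows that either inclusion in (1) forces the relabelling to be nearly affine on windows much larger than $\delta$, so the random nodes must locally resemble a lattice. Empty cubes limit this resemblance for $d\ge3$. In the plane, the limit comes from Shor's lower bound for up-right matching [9].

We also construct a planar relabelling that meets the lower bound. It applies the Leighton–Shor theorem [7] on a sequence of scales, and joins the scales by Moser's flow [16], which was used for random matching in [17]. The passage from a measure-preserving map to a bijection is as in [14]. The upper bound for $d\ge3$ is that of Shor and Yukich [8]. The case $d=1$ reduces to classical oscillation estimates for the empirical process [18], and we include a short proof.

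Section II states the results, Section III evaluates them for several degrees, and Section IV concludes. The proofs are in the appendices.

## II. Sandwich Analysis of RGGs

Fix $d\ge1$, $p\in[1,\infty]$ and $\kappa>0$. Let $n=N^d$ with $N$ an integer, and let $\mathcal D_n\subset\mathbb T^d$ be the grid of spacing $1/N$. We assume throughout that
$$r_n\to0,\qquad a_n\ge\kappa\log n.\tag{2}$$
The positive constants $c,C$ depend only on $d,p,\kappa$ and may change from line to line. We write w.h.p. for "with probability tending to one". A DGG of nonpositive radius has no edges.

**Definition 1.** Write $G\subseteq H$ if some bijection of the vertex sets maps every edge of $G$ to an edge of $H$. The outer and inner gaps are
$$\delta_n^+=\inf\{\delta\ge0: G(\mathcal X_n,r_n)\subseteq G(\mathcal D_n,r_n+\delta)\},$$
$$\delta_n^-=\inf\{\delta\ge0: G(\mathcal D_n,r_n-\delta)\subseteq G(\mathcal X_n,r_n)\}.$$
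Let $\mathbf A(\mathcal X_n)$ and $\mathbf A(\mathcal D_n)$ be the adjacency matrices at radius $r_n$. Their row distance is
$$\Delta_n=\min_{\phi}\max_{x\in\mathcal X_n}\sum_{y\in\mathcal X_n}\left|\mathbf A(\mathcal X_n)_{xy}-\mathbf A(\mathcal D_n)_{\phi(x)\phi(y)}\right|,$$
where $\phi$ ranges over all bijections $\mathcal X_n\to\mathcal D_n$.

We use three published results. A subset $E$ of a square is a *lower layer* if, whenever $x\in E$, every point of the square that is coordinatewise at most $x$ also lies in $E$.

**Lemma 1.**

(a) ([8]) For $d\ge3$, w.h.p. $\mathrm M_n\le C(\log n/n)^{1/d}$.

(b) ([7]; see also [10, Ch. 4]) Let $y_1,\dots,y_m$, $m\geq2$, be independent and uniform in $[0,1]^2$. With probability at least $1-C\exp(-c\log^{3/2}m)$, their empirical distribution has a coupling with the uniform distribution in which coupled points are at distance at most $Cm^{-1/2}\log^{3/4}m$.

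(c) ([9]) Give these points independent uniform signs $s_i$. For large $m$,
$$\mathbb E\sup_{E\text{ lower layer}}\Big|\sum_{i:\,y_i\in E}s_i\Big|\ge c\sqrt m\,\log^{3/4}m.$$

Part (c) is the dual form, by Hall's theorem, of Shor's lower bound on the number of points left unmatched by an up-right matching.

For the next three lemmas and in the appendices, we dilate the torus by $N$ and put
$$X=N\mathcal X_n,\qquad D=\mathbb Z^d/N\mathbb Z^d,\qquad R=Nr_n,\qquad w_0=1+R^{1-d/2}\sqrt{\log n}.$$
We write $\|\cdot\|$ for the $\ell_p$-norm or toroidal distance, $B(x,s)$ for a closed ball, $|E|$ for volume, and $\mu(E)=\#(X\cap E)$.

The first lemma provides one planar relabelling that is accurate at all distances.

**Lemma 2.** Let $d=2$. W.h.p. there is a bijection $\phi:X\to D$ such that, for all $x,y\in X$,
$$\big|\,\|\phi(x)-\phi(y)\|-\|x-y\|\,\big|\le C\left(\log^{1/2}n+\log^{3/4}(2+\|x-y\|)\right).$$

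*Proof.* See Appendix A.

The lower bounds require some standard estimates on neighbourhoods.

**Lemma 3.** Under (2), the following hold w.h.p.

(a) For all $x\in X$ and $0\le s\le2R$,
$$|\mu(B(x,s))-\theta s^d|\le Cw_0R^{d-1},\qquad \Big\|\sum_{y\in X\cap B(x,R)}(y-x)\Big\|\le Cw_0R^d.$$

(b) The largest degree of the RGG is at least $a_n+c\sqrt{a_n\log(1/r_n)}$, and the smallest is at most $a_n-c\sqrt{a_n\log(1/r_n)}$.

*Proof.* See Appendix B.

The rigidity lemma is deterministic. It makes no assumption on how far the relabelling moves the nodes.

**Lemma 4.** Let $d\ge2$ and assume (2). There is $\epsilon_0>0$ such that the following holds for large $n$. Suppose that $X$ satisfies Lemma 3(a), and that
$$\Delta_n\le wR^{d-1},\qquad w_0\le w\le\epsilon_0R.$$
Let $Q$ be a closed cube of side at most $\sqrt{wR}$ that meets $X$. Then there is $\beta\in[c,C]$ such that every measurable $E\subseteq Q$ satisfies
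$$\big|\mu(E)-\beta|E|\big|\le C\,\big|\{y:\operatorname{dist}(y,\partial E)\le Cw\}\big|.\tag{3}$$

*Proof.* See Appendix C.

Our main result is expressed in terms of
$$\omega_n=\begin{cases}\sqrt{a_n\log(1/r_n)}\,/\,n,&d=1,\\[3pt] \big(\log^{1/2}n+\log^{3/4}a_n\big)/\sqrt n,&d=2,\\[3pt] (\log n/n)^{1/d},&d\ge3.\end{cases}$$

**Theorem 1.** For fixed $d\ge1$ and $p\in[1,\infty]$, under (2), w.h.p.
$$c\,\omega_n\le\delta_n^+\le C\omega_n,\qquad c\,\omega_n\le\delta_n^-\le C\omega_n,\qquad c\,\frac{\omega_n}{r_n}\le\frac{\Delta_n}{a_n}\le C\,\frac{\omega_n}{r_n}.$$
A single bijection, chosen without reference to $r_n$, gives all three upper bounds.

In particular, each of $\delta_n^+/r_n$, $\delta_n^-/r_n$ and $\Delta_n/a_n$ tends to zero in probability if and only if $a_n/\log n\to\infty$.

*Proof.* See Appendix D.

In the plane the gap changes behaviour when $\log a_n$ is of order $\log^{2/3}n$. Below that point its order is set by the extreme degrees. Above it, the obstruction is already present in a typical window.

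Theorem 1 gives a comparison of all eigenvalues at once. Let $\mathbf L$ denote the combinatorial Laplacian at radius $r_n$, and let $\lambda_k$ denote the $k$-th smallest eigenvalue.

**Corollary 1.** Under (2), w.h.p., for all $1\le k\le n$,
$$|\lambda_k(\mathbf A(\mathcal X_n))-\lambda_k(\mathbf A(\mathcal D_n))|\le C\frac{\omega_n}{r_n}\,a_n,$$
$$|\lambda_k(\mathbf L(\mathcal X_n))-\lambda_k(\mathbf L(\mathcal D_n))|\le C\frac{\omega_n}{r_n}\,\lambda_k(\mathbf L(\mathcal D_n)).$$

*Proof.* See Appendix E.

The optimality in Theorem 1 concerns the inclusions and the row distance. We do not claim that these eigenvalue bounds are optimal.

**Remark.** Theorem 1 of [1] asserts that the Lévy distance between the *unnormalized* adjacency spectra tends to zero. We neither use nor recover that assertion. The bound in [1, Lemma 4] contains the grid degree $a_n'$ as a summand, and so diverges. Changing the relabelling does not repair the trace argument behind it. For every relabelling,
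$$\frac1n\operatorname{tr}\big(\mathbf A(\mathcal X_n)-\mathbf A(\mathcal D_n)\big)^2\ge\frac1n\sum_x|\deg(x)-a_n'|.$$
The right side tends to infinity in probability, because a degree takes any given value with probability $O(a_n^{-1/2})$.

## III. Examples

The table lists orders of the relative gap $\delta_n^\pm/r_n$, computed from the formulas rather than simulated. The degree lower bound is $\sqrt{\log(1/r_n)/a_n}$, and the bottleneck upper bound is $\mathrm M_n/r_n$.

| $d$ | $a_n$ | Degree bound | True order | Bottleneck bound |
|---|---|---|---|---|
| 1 | $\log^2n$ | $\log^{-1/2}n$ | $\log^{-1/2}n$ | $\sqrt n\,\log^{-2}n$ |
| 1 | $\sqrt n\log n$ | $n^{-1/4}$ | $n^{-1/4}$ | $\log^{-1}n$ |
| 2 | $\log^{5/4}n$ | $\log^{-1/8}n$ | $\log^{-1/8}n$ | $\log^{1/8}n$ |
| 2 | $\exp(\log^{4/5}n)$ | $a_n^{-1/2}\log^{1/2}n$ | $a_n^{-1/2}\log^{3/5}n$ | $a_n^{-1/2}\log^{3/4}n$ |
| 2 | $\sqrt n$ | $n^{-1/4}\log^{1/2}n$ | $n^{-1/4}\log^{3/4}n$ | $n^{-1/4}\log^{3/4}n$ |
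| 3 | $\sqrt n$ | $n^{-1/4}\log^{1/2}n$ | $n^{-1/6}\log^{1/3}n$ | $n^{-1/6}\log^{1/3}n$ |

The second row is the scaling simulated in [1]. In the first and third rows the bottleneck bound diverges, although the true relative gap vanishes. In the fourth row neither earlier bound has the correct order. In the last two rows no relabelling improves on the bottleneck matching by more than a constant factor.

## IV. Conclusion

For $r_n\to0$ in the connectivity regime, we have found the order of the smallest change of radius that allows an RGG to contain, or be contained in, a DGG. The hypothesis $\mathrm M_n=o(r_n)$ can be replaced by $a_n/\log n\to\infty$ in every dimension, and no weaker hypothesis gives a vanishing relative gap. The leading constants for $d\ge2$ are not determined here.

## Appendix A: Proof of Lemma 2

We transport $\mu$ to Lebesgue measure through increasingly smooth densities. Functions and measures are extended periodically to $\mathbb R^2$. We bound differences of displacement vectors, so the choice of norm affects only constants.

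**Scales.** Let $K$ be a large constant, and let $J$ be the largest integer with $2^{1-J}\log N\ge K\log^{2/3}n$. For $1\le j\le J$ put
$$\ell_j=\frac{N}{\lfloor N^{1-2^{j-J}}\rfloor},\qquad b_j=\log^{3/4}\ell_j.$$
Then $N^{2^{j-J}}\le\ell_j\le2N^{2^{j-J}}$ and $\ell_J=N$. For large $n$ we have $\sqrt{\log n}\le b_1\le C\sqrt{\log n}$ and $3/2\le b_{j+1}/b_j\le2$.

Partition the torus into squares of side $\ell_j$. Let $\rho_j$ equal $\mu(Q)/|Q|$ on each square $Q$, so that $\rho_J=1$. There are at most $n$ squares in all the partitions together. By Bernstein's inequality, w.h.p.
$$\|\rho_j-1\|_\infty\le Cb_1/\ell_j\quad\text{for all }j.\tag{4}$$

Given their number $m\in[\ell_j^2/2,2\ell_j^2]$, the points in a square are independent and uniform. Lemma 1(b) fails there with probability at most $C\exp(-cK^{3/2}\log n)$. Fix $K$ so that this is $O(n^{-2})$. Then w.h.p., for every $j$, there is a coupling $\gamma_j$ of $\mu$ and $\rho_j$ that moves mass by at most $Cb_j$. The rest of the proof is deterministic.

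**Fluxes.** Define the vector-valued measure $F_j$ by
$$\int f\,dF_j=\iint_0^1 f(x+t(y-x))\,(y-x)\,dt\,d\gamma_j(x,y).$$
Then $\operatorname{div}F_j=\mu-\rho_j$. Since $\rho_j\le2$, the total variation of $F_j$ on a disc of radius $s\ge b_j$ is at most $Cb_js^2$.

Fix a smooth probability density $\eta$ supported in the unit disc, and put $\eta_s(x)=s^{-2}\eta(x/s)$. The variation bound gives
$$\|\nabla^k(\eta_s*F_j)\|_\infty\le Cb_js^{-k},\qquad s\ge b_j,\quad k=0,1,2.\tag{5}$$

Let $\ell_0=K'b_1$ with $K'\geq1$, so that $\ell_{j-1}\ge b_j$ for all $j\ge1$. Put $\sigma_j=\eta_{\ell_j}*\mu$ for $0\le j<J$, and $\sigma_J=1$. For $j<J$,
$$\sigma_j=\eta_{\ell_j}*\rho_1+\operatorname{div}(\eta_{\ell_j}*F_1).$$
By (4) and (5), a sufficiently large constant $K'$ ensures that
$$\tfrac12\le\sigma_j\le\tfrac32,\qquad\|\nabla\sigma_j\|_\infty\le C/\ell_j\qquad(0\le j\le J).\tag{6}$$

For $1\le j<J$ define
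$$k_j(x)=\int_{\ell_{j-1}}^{\ell_j}\frac xs\,\eta_s(x)\,ds.$$
The identity $\partial_s\eta_s=-\operatorname{div}(x\eta_s/s)$ gives $\operatorname{div}k_j=\eta_{\ell_{j-1}}-\eta_{\ell_j}$. Also $\|k_j\|_{L^1}\le C\ell_j$ and $\|\nabla k_j\|_{L^1}\le C\ell_j/\ell_{j-1}$. Set
$$H_j=(\eta_{\ell_{j-1}}-\eta_{\ell_j})*F_j+k_j*(\rho_j-1)\quad(j<J),\qquad H_J=\eta_{\ell_{J-1}}*F_J.$$
Using (4) and (5), we obtain for $1\le j\le J$
$$\operatorname{div}H_j=\sigma_{j-1}-\sigma_j,\qquad\|H_j\|_\infty\le Cb_j,\qquad\|\nabla H_j\|_\infty\le Cb_j/\ell_{j-1}.\tag{7}$$

**Flows.** The densities $\sigma^t=(1-t)\sigma_{j-1}+t\sigma_j$ solve the continuity equation with the smooth periodic velocity $H_j/\sigma^t$. Its time-one flow $\Phi_j$ therefore pushes $\sigma_{j-1}$ forward to $\sigma_j$. By (6), (7) and Gronwall's inequality, the displacement $u_j=\Phi_j-\mathrm{id}$ satisfies
$$\|u_j\|_\infty\le Cb_j,\qquad\operatorname{Lip}(u_j)\le Cb_j/\ell_{j-1}.$$
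Since $\sum_jb_j/\ell_{j-1}\le C$, all the compositions $\Phi_j\circ\dots\circ\Phi_1$ are $C$-Lipschitz.

Let $\Phi=\Phi_J\circ\dots\circ\Phi_1$ and $u=\Phi-\mathrm{id}$. The function $u$ is periodic. For points at toroidal distance $s\le N$,
$$\|u(x)-u(y)\|\le C\sum_{j=1}^Jb_j\min\{1,s/\ell_{j-1}\}.$$
Let $k\ge1$ be the first index with $\ell_k\ge s$. The terms with $j\le k+1$ sum to at most $Cb_k$. A term with $j\ge k+2$ is at most $b_j\ell_{j-2}/\ell_{j-1}\le Cb_j\ell_j^{-1/4}$, and these terms have a bounded sum. If $k\ge2$, then $b_k\le2b_{k-1}\le2\log^{3/4}s$. Hence
$$\|u(x)-u(y)\|\le C\big(b_1+\log^{3/4}(2+s)\big).\tag{8}$$

**Rounding.** For $x\in X$, let $\nu_x$ be the image under $\Phi$ of the probability density $\eta_{\ell_0}(\cdot-x)$. It is supported within $C\ell_0$ of $\Phi(x)$, and $\sum_x\nu_x$ is Lebesgue measure on the torus.

The matrix with entries $\nu_x(z+[0,1)^2)$, for $x\in X$ and $z\in D$, is thus doubly stochastic. By Birkhoff's theorem its support contains a bijection $\phi$, and $\|\phi(x)-\Phi(x)\|\le Cb_1$ for every $x$. Together with (8), this proves the lemma. ∎

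## Appendix B: Proof of Lemma 3

(a) Condition on one node $x$. For $s\le2R+1$, the number of other nodes in $B(x,s)$ is binomial with mean $(1-1/n)\theta s^d$. Since $\log n\le CR^d$, Bernstein's inequality bounds its deviation by $C\sqrt{R^d\log n}$ with probability at least $1-n^{-3}$. Take a union bound over nodes and integer $s$. Monotonicity extends the estimate to real $s$, at an extra cost of $O(R^{d-1})$.

By symmetry of the ball, each coordinate of the vector sum is a sum of independent centred variables. They are bounded by $R$ and have total variance $O(R^{d+2})$. The same argument bounds the sum by $CR\sqrt{R^d\log n}\le Cw_0R^d$.

(b) Expose $m=\lfloor r_n^{-1/4}\rfloor$ nodes. Their balls of radius $R$ are disjoint with probability $1-O(m^2r_n^d)=1-o(1)$. On this event, the numbers $Z_1,\dots,Z_m$ of remaining nodes in these balls are the degrees of the exposed nodes. They are coordinates of a multinomial vector, so they are negatively associated [19]. Each is binomial with mean $a_n-o(1)$ and success probability $o(1)$.

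Stirling's formula gives, for either sign,
$$\mathbb P\{\pm(Z_i-a_n)\ge t\sqrt{a_n}\}\ge ce^{-Ct^2},\qquad1\le t\le c\sqrt{a_n}.$$
Take $t=c'\sqrt{\log(1/r_n)}$. For small $c'$, this value is admissible by (2), and the probability is at least $cr_n^{1/8}$. For either sign, the probability that no $Z_i$ has such a deviation is at most $(1-cr_n^{1/8})^m\to0$. ∎

## Appendix C: Proof of Lemma 4

We use the elementary estimate
$$\#(V\cap\mathbb Z^d)=|V|+O(R^{d-1})\quad\text{for convex }V\text{ of diameter }O(R).\tag{9}$$
All constants below are independent of $\epsilon_0$, once it is small enough.

Let $\phi$ attain $\Delta_n$, let $\psi=\phi^{-1}$, and put $S=B(0,R)\cap\mathbb Z^d$. The hypothesis says that
$$\#\big(\psi(z+S)\,\triangle\,(X\cap B(\psi(z),R))\big)\le wR^{d-1}\quad\text{for all }z\in D.\tag{10}$$
Fix $x_0\in X\cap Q$. Put $z_0=\phi(x_0)$ and $t=\sqrt{wR}$, and note that
$$1\le w\le\sqrt{\epsilon_0}\,t,\qquad t\le\sqrt{\epsilon_0}\,R.$$

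**Step 1: nearby nodes have nearby labels.** Let $x\in X$, $s=\|x-x_0\|\le R$ and $z=\phi(x)$. The set $B(x,R)\triangle B(x_0,R)$ lies in $B(x_0,R+s)\setminus B(x_0,R-s)$. Lemma 3(a) and (10) therefore give
$$\#\big((z+S)\triangle(z_0+S)\big)\le C(s+w)R^{d-1}.$$

Every line parallel to $z-z_0$ that meets $B(z_0,R/2)$ meets $B(z_0,R)$ in a segment of length at least $R$. Integrating over these lines gives
$$|B(z_0,R)\setminus B(z,R)|\ge c\min\{\|z-z_0\|,R\}\,R^{d-1}.$$
Apply (9) to $B(z_0,R)$ and to the intersection of the two balls. Comparing with the preceding count, we get
$$\min\{\|\phi(x)-z_0\|,R\}\le C(\|x-x_0\|+w).\tag{11}$$
This also holds trivially when $\|x-x_0\|>R$.

**Step 2: an approximate mean value property.** If $\|z-z'\|\le R$, then $B(z,R)\cap B(z',R)$ contains a ball of radius $R/2$. It therefore contains more than $2wR^{d-1}$ grid points. By (10), the image of one of them lies within $R$ of both $\psi(z)$ and $\psi(z')$. Thus
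$$\|z-z'\|\le R\ \Longrightarrow\ \|\psi(z)-\psi(z')\|\le2R.\tag{12}$$

Let $U_k=z_0+S+\dots+S$, with $k$ copies of $S$. By (12), $\|\psi-x_0\|\le10R$ on $U_5$. Since $R=o(N)$, we may use Euclidean coordinates around $z_0$ and $x_0$, and regard $\psi$ on $U_5$ as a map from a subset of $\mathbb Z^d$ to $\mathbb R^d$.

For $z\in U_4$, the two sets in (10) differ in at most $wR^{d-1}$ points, all within $2R$ of $\psi(z)$. The second estimate of Lemma 3(a) gives
$$\Big\|\sum_{v\in S}\big(\psi(z+v)-\psi(z)\big)\Big\|\le CwR^d.$$
With $\chi=\mathbf 1_S/\#S$, this says that $\|\chi*\psi-\psi\|\le Cw$ on $U_4$. Consequently $g=\chi*\chi*\psi$ satisfies $\|g-\psi\|\le Cw$ on $U_3$.

**Step 3: affine approximation.** Let $\nabla_i$ be the forward difference in coordinate $i$. Each coordinate line meets $S$ in an interval, so $\sum_v|\nabla_i\chi(v)|\le C/R$. On $U_1$ we have
$$\nabla_ig=(\nabla_i\chi)*\chi*(\psi-x_0),\qquad\nabla_i\nabla_jg=(\nabla_i\chi)*(\nabla_j\chi)*(\psi-x_0).$$
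Hence $\|\nabla_ig\|\le C$ and $\|\nabla_i\nabla_jg\|\le C/R$ there.

Let $T$ be the matrix with columns $\nabla_ig(z_0)$, so that $\|T\|\le C$. Put $f(z)=x_0+T(z-z_0)$. A coordinatewise monotone lattice path from $z_0$ to $z\in U_1$ stays in $U_1$. Summing differences along it yields
$$\|\psi(z)-f(z)\|\le C\left(w+\frac{\|z-z_0\|^2}R\right),\qquad z\in U_1.\tag{13}$$

Given a unit vector $e$, choose $z\in\mathbb Z^d$ with $\|z-z_0-te\|\le d$. Then $z\in U_1$, and (11) and (13) give
$$t-d\le C(t\|Te\|+w).$$
For small $\epsilon_0$ this forces $\|Te\|\ge c$. Hence $\|T^{-1}\|\le C$, and $\beta=1/|\det T|$ lies in $[c,C]$.

**Step 4: counting.** If $\psi(z)\in Q$, then $\|z-z_0\|\le Ct$ by (11). If $f(z)\in Q$, the same bound follows from $\|T^{-1}\|\le C$. In both cases $z\in U_1$, and (13) gives $\|\psi(z)-f(z)\|\le Cw$. So the conditions $\psi(z)\in E$ and $f(z)\in E$ can disagree only when $f(z)$ is within $Cw$ of $\partial E$.

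The cells $f(z+[0,1)^d)$ tile $\mathbb R^d$. They have volume $1/\beta$ and diameter at most $C$. Let $E^*$ be the $C'w$-neighbourhood of $\partial E$, for a large constant $C'$. The cell of every disagreeing $z$ lies in $E^*$, so there are at most $\beta|E^*|$ such $z$. The union of the cells with $f(z)\in E$ differs from $E$ only inside $E^*$. Therefore $|\mu(E)-\beta|E||\le2\beta|E^*|$, which is (3). ∎

## Appendix D: Proof of Theorem 1

Put $\bar\delta^\pm=N\delta_n^\pm$ and $\bar\omega=N\omega_n$. By (2), $\bar\omega\to\infty$ and $\bar\omega\le CR$. We must show that $\bar\delta^+$, $\bar\delta^-$ and $\Delta_nR^{1-d}$ all have order $\bar\omega$.

**Upper bounds.** It suffices to find a bijection $\phi:X\to D$ such that
$$\begin{aligned}\|x-y\|\le R&\ \Longrightarrow\ \|\phi(x)-\phi(y)\|\le R+C\bar\omega,\\ \|x-y\|>R&\ \Longrightarrow\ \|\phi(x)-\phi(y)\|>R-C\bar\omega.\end{aligned}\tag{14}$$
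This gives both inclusions, and (9) then gives $\Delta_n\le C\bar\omega R^{d-1}$.

For $d\ge3$, use a bottleneck matching and Lemma 1(a).

For $d=2$, let $W(s)$ be the bound in Lemma 2 at distance $s$. For large $n$, both $s+W(s)$ and $s-W(s)$ are strictly increasing on $[R,\infty)$, and the former is increasing on $[0,R]$ as well. Since $W(R)\le C\bar\omega$, (14) follows.

For $d=1$, label the nodes in cyclic order. For fixed $z$, the process $(\mu([z,z+s])-s)/(1-s/N)$ is a martingale in $s$. Doob's inequality and the binomial moment generating function give
$$\mathbb P\Big\{\sup_{s\le2R}|\mu([z,z+s])-s|>t\Big\}\le2\exp\left(-\frac{ct^2}{R+t}\right).$$
Take $t=C\sqrt{R\log(1/r_n)}$. Since $R\ge c\log(1/r_n)$, a large $C$ makes the right side at most $2r_n^2$. A union bound over the $\lceil1/r_n\rceil$ points $z=0,R,2R,\dots$ shows that w.h.p. every closed arc of length $R$ contains between $R-2t$ and $R+2t$ nodes.

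Two adjacent nodes lie in one such arc. For two nonadjacent nodes, each of the two open arcs between them contains such an arc. This proves (14).

**Lower bound from degrees.** We now work on the events of Lemma 3 and of the upper bounds. By (9), the DGG of radius $R\pm s$, for $0\le s\le CR$, has degree $a_n+O((s+1)R^{d-1})$.

The outer inclusion bounds the largest RGG degree from above by such a degree. The inner inclusion bounds the smallest from below. Also, every RGG degree is within $\Delta_n$ of the DGG degree at radius $R$. Lemma 3(b) therefore gives
$$\min\{\bar\delta^+,\bar\delta^-,\Delta_nR^{1-d}\}\ge cR^{1-d/2}\sqrt{\log(1/r_n)}-C.\tag{15}$$
This settles $d=1$.

**One inclusion controls the row distance.** Suppose that $\phi$ realizes the outer inclusion with radius $R+s$, where $s\le CR$. Then $\phi(X\cap B(x,R))$ and $D\cap B(\phi(x),R)$ are both subsets of $D\cap B(\phi(x),R+s)$. By (9) and Lemma 3(a), each omits at most $C(s+w_0)R^{d-1}$ of its elements.

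For the inner inclusion, both sets contain $D\cap B(\phi(x),R-s)$, and each has at most that many additional elements. Taking $s=\bar\delta^\pm+1$ gives, for either sign,
$$\Delta_nR^{1-d}\le C(\bar\delta^\pm+w_0).\tag{16}$$

**Lower bound from rigidity.** Let $d\ge2$, and define
$$h=\log^{3/4}R\quad(d=2),\qquad h=\log^{1/d}n\quad(d\ge3).$$
Then $\bar\omega\le C(h+w_0)$. We will choose a small constant $\epsilon\in(0,\epsilon_0]$ and then a large constant $K\geq1/\epsilon$. Split the values of $n$ into two cases.

*Case 1: $h\le Kw_0$.* The definitions give $R=n^{o(1)}$ and $w_0\to\infty$. Thus $\log(1/r_n)\ge c\log n$, and the right side of (15) is at least $cw_0\ge c\bar\omega/K$.

*Case 2: $h>Kw_0$.* Put $w=\epsilon h$, so that $w\geq w_0$. We have $R\ge h/\epsilon$ for large $n$ and $K$. For $d=2$ this follows from $R\to\infty$. For $d\ge3$ it follows from $(R/h)^{d/2-1}>K$. In particular, $w\le\epsilon_0R$ and $\sqrt{wR}\ge h$.

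We claim that w.h.p.
$$\Delta_n>wR^{d-1}.\tag{17}$$
If (17) fails, then Lemma 4 applies, with constants independent of $\epsilon$ and $K$. We show that its conclusion fails w.h.p.

Suppose first that $d\ge3$. The torus contains at least $cn/\log n$ disjoint cubes of side $h/2$. Each is empty with probability $n^{-2^{-d}+o(1)}$. By negative association, w.h.p. one of them is empty. Translate it until its closure $Q$ first meets $X$, and let $E$ be the interior of $Q$. Then $\mu(E)=0$, and (3) gives
$$ch^d\le Cwh^{d-1}=C\epsilon h^d.$$
This is false for small $\epsilon$.

Suppose now that $d=2$. Fix a square $Q$ of side $\sqrt R$. W.h.p. $m=\mu(Q)$ lies in $[R/2,2R]$. Given $m$, the nodes in $Q$ are independent and uniform. Define
$$Z=\sup_{E\text{ lower layer of }Q}\left|\mu(E)-m\frac{|E|}{|Q|}\right|.$$
By symmetrization, the expectation in Lemma 1(c) is at most $2\,\mathbb E[Z\mid m]+\sqrt m$. Thus $\mathbb E[Z\mid m]\ge c\sqrt m\log^{3/4}m$. Moving one point changes $Z$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}(Z\mid m)\le m$. By Chebyshev's inequality, w.h.p.
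$$Z\ge ch\sqrt R.\tag{18}$$

The boundary of a lower layer is contained in the union of $\partial Q$ and a monotone curve of length at most $2\sqrt R$. Since $w\le\sqrt R$ for large $n$, its $Cw$-neighbourhood has area $O(w\sqrt R)$. Apply (3) to $E$ and to $Q$, and eliminate $\beta$. This gives $Z\le C\epsilon h\sqrt R$, which contradicts (18) for small $\epsilon$.

This proves (17). Combining it with (16), and taking $K$ large, we obtain
$$\bar\delta^\pm\ge\frac{\epsilon h}{C}-\frac hK\ge\frac{\epsilon h}{2C}.$$
Since $\bar\omega\le Ch$ in Case 2, all three lower bounds follow.

Finally, the formula for $\omega_n$ shows that $\omega_n/r_n\to0$ when $a_n/\log n\to\infty$. Along any subsequence with $a_n=O(\log n)$, the same ratio is bounded away from zero. This proves the last assertion. ∎

## Appendix E: Proof of Corollary 1

The operator norm of a symmetric matrix is at most its largest absolute row sum. The adjacency estimate therefore follows from Weyl's inequality and the upper bound on $\Delta_n$.

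Let $\mathbf L_s$ be the Laplacian of the DGG on $D$ with radius $s$. Put $w=C\bar\omega$, as in (14), and relabel the RGG by the bijection there. Adding an edge increases the Laplacian in the positive semidefinite order. Hence $\mathbf L(\mathcal X_n)$ and $\mathbf L_R$ both lie between $\mathbf L_{R-w}$ and $\mathbf L_{R+w}$.

For $s<N/2$, the discrete Fourier basis diagonalizes $\mathbf L_s$, with eigenvalues
$$\Lambda_s(\xi)=\sum_{z\in\mathbb Z^d,\ \|z\|\le s}(1-\cos(\xi\cdot z)),\qquad\xi\in\tfrac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d.$$
Since $1\le w\le CR$, (9) gives
$$\Lambda_{R+w}(\xi)-\Lambda_{R-w}(\xi)\le CwR^{d-1}\min\{1,R^2\|\xi\|^2\}.$$

The ball of radius $R$ contains a centred lattice cube with $q=2\lfloor R/d\rfloor+1$ points per side. Restricting the sum to this cube gives
$$\Lambda_R(\xi)\ge q^d\left(1-\prod_{i=1}^d\frac{\sin(q\xi_i/2)}{q\sin(\xi_i/2)}\right)\ge cR^d\min\{1,R^2\|\xi\|^2\}.$$
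Here we used that the $i$-th factor, read as $1$ at $\xi_i=0$, has modulus at most $1-c\min\{1,q^2\xi_i^2\}$.

It follows that $\mathbf L_{R+w}-\mathbf L_{R-w}\preceq C(w/R)\mathbf L_R$. Therefore
$$(1-Cw/R)\,\mathbf L_R\preceq\mathbf L(\mathcal X_n)\preceq(1+Cw/R)\,\mathbf L_R.$$
The min–max principle completes the proof. ∎
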